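# The Approximation Threshold of Pool-based Bayesian Active Learning with Decomposable Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close an efficient pool-based active learner can come to the Bayes risk of the optimal adaptive policy when the prior on labelings is arbitrary. We answer this for every loss that averages a bounded per-example loss, with finitely many labels and actions. Suppose the optimal policy makes $k$ queries and the learner makes $\lambda k$, for a fixed $\lambda$. We define a risk threshold from the rate-distortion function of a single label. A randomized criterion that uses only posterior marginals attains this threshold as $k$ grows, with an error term independent of the pool and the prior. Under the randomized Exponential Time Hypothesis, no polynomial-time learner can guarantee a risk lower by any constant, even for priors that allow exact polynomial-time inference. For example, if the optimal policy predicts binary labels almost perfectly, the best error rate that can be efficiently guaranteed is about 11% with twice its budget and 1.3% with ten times its budget. Under the same hypothesis, no constant multiple of the budget gives a nontrivial guarantee for the $F_1$ loss.

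## 1 INTRODUCTION

A pool-based active learner queries the labels of a few examples and then predicts the labels of the whole pool. In the Bayesian setting, a prior and a loss determine an optimal adaptive policy for each budget $k$. That policy is hard to compute (Krause and Guestrin, 2009), so one wants an efficient criterion whose expected loss is provably close to it.

Cuong et al. (2014) studied this problem for arbitrary priors and general losses, including the Hamming and $F_1$ losses. Their guarantees do not depend on the prior, which matters because a probabilistic model usually gives every labeling positive probability. However, they concern version space reduction, which is a surrogate for the prediction loss. We show in Section 5.2 that all five criteria in their paper can be almost as bad as guessing when the optimal policy is almost perfect, whatever budget they are given.

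Guarantees that compare the actual predictions with those of an optimal policy have depended on the size or form of the model. Dasgupta (2004) and Golovin et al. (2010) multiply the budget by a factor that grows with $\ln(1/p_{\min})$, where $p_{\min}$ is the smallest prior probability. For a prior with full support, this factor is of the order of the pool size or larger. The factor of Chen et al. (2017) depends on the number of latent states and on the noise level. That of Price and Zhou (2023), in the agnostic setting, is logarithmic in the number of hypotheses. More recently, Huang et al. (2026) derived query criteria directly from the loss, and Mussmann (2026) bounded the risk ratio of greedy selection in linear regression in terms of a leverage score.

In this paper, we determine the best guarantee on the risk itself that an efficient learner can give for all priors. We treat every *decomposable* loss, meaning an average of a bounded per-example loss over finite sets of labels and actions. Suppose there are $q$ labels, the optimal policy has risk at most $\alpha$ with $k$ queries, and the learner has $\lambda k$ queries. The answer is a number $G_r(\alpha)$, where $r=(\ln q)/\lambda$. It is the largest average risk that a collection of labels can have if $r$ nats of information about each label suffice to lower the average to $\alpha$.

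The threshold is attained, as $k$ grows, by the *slope criterion*. This criterion samples each example in proportion to the slope of the distortion-rate function of its posterior label distribution, plus a small constant (Theorem 1). Assuming the randomized Exponential Time Hypothesis (ETH), no polynomial-time learner does better (Theorem 3). To our knowledge, this is the first exact approximation threshold for the Bayes risk of adaptive active learning with arbitrary priors. For the $F_1$ loss, which is not decomposable, our reduction rules out any nontrivial guarantee at fixed $\lambda$ (Theorem 4). Table 1 illustrates the results.

Table 1: Worst-case Hamming Risk with $\lambda k$ Queries (binary labels, $\lambda\ge1$, $k\to\infty$, optimal $k$-query risk tending to 0; $H$ is the binary entropy in nats)

| Learner | Risk | Result |
|---|---|---|
| The five criteria in Cuong et al. (2014) | $1/2$ | Proposition 2 |
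| Uniform sampling | at least $1/(2e\lambda)$ | Proposition 2 |
| Slope criterion | at most $H^{-1}(\ln 2/\lambda)\sim 1/(\lambda\log_2\lambda)$ | Theorem 1 |
| Any polynomial-time learner, under randomized ETH | at least $H^{-1}(\ln 2/\lambda)$ | Theorem 3 |

Information-theoretic bounds on excess Bayes risk are known for passive learning (Xu and Raginsky, 2022), including bounds based on rate-distortion theory (Hafez-Kolahi et al., 2021). Arguments of that kind give uniform sampling an excess risk of $O(\lambda^{-1/2})$. What we add is the optimal sampling rule, its exact guarantee, and the matching computational lower bound.

## 2 PRELIMINARIES

The pool $\mathcal X$ has $n$ examples, and the label set $\mathcal Y$ has $q\ge2$ elements. The true labeling $h:\mathcal X\to\mathcal Y$ is drawn from a prior $p_0$. Given a partial labeling $\mathcal D$, we write $p_{\mathcal D}[\,\cdot\,;x]$ for the posterior distribution of $h(x)$.

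Fix a finite action set $\mathcal A$ and a function $\ell:\mathcal Y\times\mathcal A\to[0,1]$. A *prediction* is a map $a:\mathcal X\to\mathcal A$, and its loss is
$$L(h,a)\stackrel{\text{def}}{=}\frac1n\sum_{x}\ell(h(x),a(x)).$$
This covers the Hamming loss, cost-sensitive and ordinal losses, and prediction with abstention.

The *risk* $R(\pi)$ of a policy $\pi$ is the expected loss of the Bayes-optimal prediction made after its last query. Let $\mathrm{OPT}_k$ be the least risk of an adaptive policy with at most $k$ queries. It is attained by a deterministic policy tree, which has at most $q^k$ leaves.

A family of priors is *tractable* if one polynomial-time algorithm computes the exact probability of any partial labeling from the description of the prior. Posterior marginals and samples are then also available in polynomial time. An *efficient learner* is a randomized algorithm that receives the description and $k$, makes its queries, and outputs a prediction in time polynomial in $n$ and the description length.

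Information is measured in nats, and $H^{-1}$ is the inverse of the binary entropy on $[0,1/2]$. The randomized ETH states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

## 3 RATE AND DISTORTION OF A SINGLE LABEL

### 3.1 THE DISTORTION-RATE FUNCTION

For a distribution $u$ on $\mathcal Y$ and $r\ge0$, Shannon's distortion-rate function is
$$d_u(r)\stackrel{\text{def}}{=}\min\{\mathbb E\,\ell(Y,B):\ Y\sim u,\ I(Y;B)\le r\},$$
where $B$ is a random action. Thus $d_u(0)$ is the Bayes risk of a label with distribution $u$. The function $d_u$ is convex and nonincreasing (Cover and Thomas, 2006).

For $r>0$, define the *slope score* $w_r(u)\stackrel{\text{def}}{=}-r\,d_u'(r)$, using the right derivative. Convexity gives $0\le w_r(u)\le d_u(0)-d_u(r)\le1$ and
$$d_u(r')+w_r(u)\,r'/r\ \ge\ d_u(r)+w_r(u)\qquad\text{for all }r'\ge0.\tag{1}$$

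### 3.2 THE THRESHOLD

For $\alpha\ge\min\ell$, define
$$G_r(\alpha)\stackrel{\text{def}}{=}\sup_\mu\big\{\mathbb E_{u\sim\mu}\,d_u(0):\ \mathbb E_{u\sim\mu}\,d_u(r)\le\alpha\big\},\tag{2}$$
where $\mu$ ranges over finitely supported distributions on label distributions. The function $G_r$ is nondecreasing and concave, so it is continuous at every $\alpha>\min\ell$. It depends only on $\ell$ and $r$.

## 4 OPTIMAL EFFICIENT ACTIVE LEARNING

### 4.1 THE SLOPE CRITERION

Given its own budget $T$ and a benchmark budget $k$, the slope criterion sets $r=k\ln q/T$. In each of $T$ rounds, it queries an example $x$ drawn with probability proportional to
$$w_r\big(p_{\mathcal D}[\,\cdot\,;x]\big)+T^{-1/3},\tag{3}$$
where $\mathcal D$ contains the labels seen so far. An example may be drawn more than once.

**Theorem 1.** *For every decomposable loss, every prior, and all $k,T\ge1$, the policy $\pi$ that uses Equation (3) satisfies*
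$$R(\pi)\le G_r(\mathrm{OPT}_k+\epsilon)+\epsilon,\qquad\text{where }\epsilon=7\,T^{-1/3}+3/k.$$

The proof uses only the fact that the optimal policy has at most $q^k$ possible predictions. Such a short list cannot fit the $T$ observed labels better than rate-distortion theory allows at $r$ nats per label. This constraint weights each observation by the inverse of its slope. Since we sample in proportion to the slope, the weights cancel and the constraint applies to the whole pool. Appendix A gives the details.

The score need not be computed exactly. The proof uses only Equation (1) and $w_r(u)\in[0,1]$, and an error $\xi$ in Equation (1) adds $\xi$ to $\epsilon$. For fixed $\ell$ and $r$, a grid search in fixed dimension finds such a score in time polynomial in $1/\xi$.

### 4.2 HARDNESS OF PASSING THE THRESHOLD

We start from the following result. It is proved by a reduction from 3-SAT, so it holds in the randomized form stated here.

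**Theorem 2** (Guruswami et al., 2024)**.** *Assume the randomized ETH. There is $\epsilon_0>0$ such that no randomized algorithm with running time $f(\kappa)N^{O(1)}$, for computable $f$, solves the following problem. Given at most $\kappa$ two-variable constraints over an alphabet of size $N$, distinguish the case that they are simultaneously satisfiable from the case that every assignment violates at least an $\epsilon_0$ fraction of them.*

**Theorem 3.** *Assume the randomized ETH. Fix a decomposable loss, a rational $\lambda>0$, a level $\alpha>\min\ell$, and $\epsilon>0$. Let $r=(\ln q)/\lambda$. There is a tractable family of priors on which no randomized polynomial-time algorithm, given a prior and $k$, distinguishes*
$$\mathrm{OPT}_k\le\alpha\qquad\text{from}\qquad\mathrm{OPT}_{\lambda k}\ge G_r(\alpha)-\epsilon.$$
*This remains true if $k$ must exceed any given constant.*

In the hard priors, almost all labels form a noisy random encoding of a message of nearly $k$ symbols. Any $\lambda k$ adaptive queries to these labels look like queries to independent labels. A negligible part of the pool stores the message in a secret-shared form. A solution to a constraint problem shows how to read it with $k$ queries, and when there is no good solution, $\lambda k$ queries reveal almost none of it. The proof is in Appendix B.

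**Corollary 1.** *Assume the randomized ETH, and fix the loss, $\lambda$ and $\alpha$ as in Theorem 3. Consider the risk levels that an efficient learner with $\lambda k$ queries can guarantee, for all large $k$, on all tractable priors with $\mathrm{OPT}_k\le\alpha$. Their infimum is $G_r(\alpha)$.*

*Proof.* Theorem 1 and the continuity of $G_r$ give every level above $G_r(\alpha)$. Suppose a learner guarantees $G_r(\alpha)-2\epsilon$. Running it on labelings sampled from the prior estimates its risk within $\epsilon/3$. This distinguishes the two cases of Theorem 3. □

The lower bound also holds for priors with full support. Mixing in a uniformly random labeling with probability $\xi$ preserves tractability and changes each optimal risk by at most $\xi$.

## 5 THE HAMMING LOSS AND THE $F_1$ LOSS

In this section the labels are binary, so $r=\ln2/\lambda$. The proofs are in Appendix C.

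### 5.1 HAMMING LOSS

Let $v\le1/2$ be the posterior probability of the less likely label of an example. If $H(v)\le r$, its slope score is zero. Otherwise the score is
$$\frac{r}{\ln((1-d)/d)},\qquad\text{where }d=H^{-1}(H(v)-r).$$
So nearly certain examples are almost ignored, and the others are sampled roughly in inverse proportion to their log-odds. A similar inverse-margin form appears in the selective sampler of Cesa-Bianchi et al. (2006).

**Proposition 1.** *For the binary Hamming loss, $G_r$ is the least concave majorant on $[0,1/2]$ of*
$$g(\alpha)=H^{-1}\big(\min\{H(\alpha)+r,\ \ln2\}\big).$$
*For $r\le1/36$ and $\alpha\le1/4$, we have $G_r(\alpha)-\alpha=\Theta\big(\alpha\sqrt r+r/\ln(1/r)\big)$, with absolute constants.*

As $\alpha\to0$, the threshold tends to $0.5$, $0.110$, $0.042$ and $0.013$ for $\lambda=1,2,4$ and $10$. For $0<\alpha\le1/4$ and small $\epsilon$, the threshold equals $\alpha+\epsilon$ at
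$$\lambda=\Theta\left(\frac{\alpha^2}{\epsilon^2}+\frac1{\epsilon\ln(1/\epsilon)}\right).$$
The term $\alpha^2/\epsilon^2$ is familiar from minimax label complexity (Beygelzimer et al., 2009; Hanneke and Yang, 2015). There it is a statistical cost. Here the prior is known, and the factor is the cost of limited computation.

### 5.2 EARLIER CRITERIA

Neither the greedy criteria nor uniform sampling attains the threshold in general.

**Proposition 2.** *Consider the binary Hamming loss.*

*(a) For every $\epsilon\in(0,1/2)$, $k>1+\epsilon^{-2}$ and $T$, there is a prior with $\mathrm{OPT}_k\le\epsilon$ on which the maximum entropy, least confidence, Gibbs error, and both generalized Gibbs error criteria have risk at least $1/2-\epsilon$ after $T$ queries.*

*(b) For every $T\ge k$, there is a prior with $\mathrm{OPT}_k=0$ on which $T$ independent uniform queries have risk $\frac{k}{2T}(1-1/T)^T$.*

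### 5.3 $F_1$ LOSS

Identify $h$ and $a$ with their sets of positive examples. The $F_1$ loss is $1-2|h\cap a|/(|h|+|a|)$, taken to be zero if both sets are empty.

**Theorem 4.** *Assume the randomized ETH, and fix a rational $\lambda>0$ and $\epsilon\in(0,1/2)$. For the $F_1$ loss, there is a tractable family of priors on which no randomized polynomial-time algorithm distinguishes $\mathrm{OPT}_k\le\epsilon$ from $\mathrm{OPT}_{\lambda k}\ge1-\epsilon$.*

Thus a constant multiple of the budget brings an efficient learner arbitrarily close to the optimal Hamming risk, but gives no such guarantee for $F_1$. The hard priors have rare positive labels.

## 6 CONCLUSION

For decomposable losses and a fixed budget ratio, we found the asymptotically best risk guarantee that an efficient active learner can give for arbitrary priors, assuming the randomized ETH. It is attained by sampling according to a score of each example's own posterior marginal. Polynomial-time lookahead and knowledge of correlations cannot improve this worst-case guarantee, although they can help on particular priors. We have not optimized the error term in Theorem 1, which is large for small budgets. The exact threshold for the $F_1$ loss with a given frequency of positive labels remains open.

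## A APPENDIX: PROOF OF THEOREM 1

Let $\eta=T^{-1/3}$. Let $u_{t,x}$ be the posterior distribution of $h(x)$ before round $t$, and put
$$w_{t,x}=w_r(u_{t,x})+\eta\in[\eta,2],\qquad c_t=\frac{n}{\sum_xw_{t,x}},\qquad C=\sum_{t=1}^Tc_t\ge T/2.$$
Round $t$ selects $x_t=x$ with probability $c_tw_{t,x}/n$ and observes $y_t=h(x_t)$. Let $\mu$ be the random distribution that gives mass $c_t/(nC)$ to $u_{t,x}$ for each pair $(t,x)$.

The first claim is the classical dual description of the distortion-rate function (Blahut, 1972; Csiszár, 1974).

**Claim 1.** *Let $w=w_r(u)+\eta$. There is $\psi:\mathcal Y\to[0,1]$ such that $\mathbb E_{y\sim u}\psi(y)\ge d_u(r)+w-\eta$ and, for every action $b$,*
$$\mathbb E_{y\sim u}\exp\big(r(\psi(y)-\ell(y,b))/w\big)\le1.$$

*Proof.* Let $s=w/r$. For a distribution $\nu$ on $\mathcal A$, put
$$\psi_\nu(y)=-s\ln\sum_b\nu(b)e^{-\ell(y,b)/s}\in[0,1].$$
Choose $\nu$ to minimize $\mathbb E_u\psi_\nu$, and let $\psi=\psi_\nu$. The derivative of the objective in the direction of the point mass at $b$ is $s\big(1-\mathbb E_ue^{(\psi(y)-\ell(y,b))/s}\big)$. It is nonnegative, which proves the second inequality.

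Now draw $Y\sim u$, and draw $B$ from $Q(b\mid Y)=\nu(b)e^{(\psi(Y)-\ell(Y,b))/s}$. With $r'=I(Y;B)$,
$$\mathbb E\psi(Y)=\mathbb E\ell(Y,B)+s\,\mathbb E\ln\frac{Q(B\mid Y)}{\nu(B)}\ge d_u(r')+sr'.$$
Since $s\ge w_r(u)/r$, Equation (1) gives the first inequality. □

For functions $g_t:\mathcal X\times\mathcal Y\to[0,1]$, define three averages:
$$\hat S(g)=\frac1C\sum_t\frac{g_t(x_t,y_t)}{w_{t,x_t}},\qquad S_{\rm true}(g)=\sum_{t,x}\frac{c_t}{nC}\,g_t(x,h(x)),\qquad S_{\rm post}(g)=\sum_{t,x}\frac{c_t}{nC}\,\mathbb E_{y\sim u_{t,x}}g_t(x,y).$$
The first is an importance-weighted estimate, as in Beygelzimer et al. (2009).

**Claim 2.** *If $g_t$ is determined by the history before round $t$, then $\mathbb E|\hat S(g)-S_{\rm post}(g)|\le3\eta$. If it is determined by that history and $h$, then $\mathbb E|\hat S(g)-S_{\rm true}(g)|\le3\eta$.*

*Proof.* In the first case, use the filtration generated by the history. In the second, include $h$ from the start. In both cases the difference equals $M_T/C$, where $M_t$ is the martingale obtained by centering the terms $g_t(x_t,y_t)/w_{t,x_t}$. The conditional variance of its $t$-th increment is at most
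$$\sum_x\frac{c_tw_{t,x}}{n}\cdot\frac1{w_{t,x}^2}\le\frac{c_t}\eta.$$
The sum $C_t=c_1+\dots+c_t$ is increasing and is known before round $t$. Therefore
$$\mathbb E\frac{M_t^2}{(T+C_t)^2}\le\mathbb E\frac{M_{t-1}^2}{(T+C_{t-1})^2}+\frac1\eta\,\mathbb E\frac{c_t}{(T+C_t)^2}.$$
On every path, $\sum_tc_t/(T+C_t)^2\le\int_0^\infty(T+z)^{-2}dz=1/T$. Summing over $t$ gives $\mathbb E[M_T^2/(T+C)^2]\le1/(\eta T)=\eta^2$. The claim follows because $T+C\le3C$. □

Let $\psi_t(x,\cdot)$ be the function from Claim 1 for $u_{t,x}$. Let $a^*$ be the prediction of the optimal $k$-query policy when the true labeling is $h$. For any prediction $a$, put
$$V(a)=\sum_t\frac{\psi_t(x_t,y_t)-\ell(y_t,a(x_t))}{w_{t,x_t}}.$$
The next claim adapts the pointwise converse for lossy compression (Kontoyiannis, 2000).

**Claim 3.** $\mathbb E\,(V(a^*)-T)_+\le1/r$.

*Proof.* Given the history and $x_t$, the label $y_t$ has distribution $u_{t,x_t}$. Applying Claim 1 in each round gives $\mathbb Ee^{rV(a)}\le1$ for every fixed $a$. The prediction $a^*$ lies in a fixed set of size at most $q^k=e^{rT}$, so $\mathbb Ee^{rV(a^*)}\le e^{rT}$. Hence $\mathbb P[V(a^*)-T>z]\le e^{-rz}$, and we integrate over $z\ge0$. □

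We now prove the theorem. Claim 1 and the definition of $c_t$ give
$$S_{\rm post}(\psi)\ge\mathbb E_{u\sim\mu}d_u(r)+T/C-\eta.$$
Let $g^*_t(x,y)=\ell(y,a^*(x))$. Then $S_{\rm true}(g^*)=L(h,a^*)$ and $\hat S(\psi)-\hat S(g^*)=V(a^*)/C$. Write $\bar\mu=\mathbb E\mu$, which has finite support because there are finitely many histories. Using Claim 2 twice and then Claim 3,
$$\mathbb E_{u\sim\bar\mu}d_u(r)\le\mathrm{OPT}_k+7\eta+\mathbb E\frac{V(a^*)-T}{C}\le\mathrm{OPT}_k+7\eta+\frac2{k\ln q}\le\mathrm{OPT}_k+\epsilon.\tag{4}$$

Next, let $a_t$ be the Bayes prediction before round $t$, and put $g_t(x,y)=\ell(y,a_t(x))$. After the last round, the learner could predict $a_t$ with probability $c_t/C$. This has expected loss $\mathbb ES_{\rm true}(g)$, and the final Bayes prediction is at least as good. Also, $S_{\rm post}(g)=\mathbb E_{u\sim\mu}d_u(0)$. So Claim 2 gives
$$R(\pi)\le\mathbb E_{u\sim\bar\mu}d_u(0)+6\eta.$$
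By Equation (4), $\bar\mu$ is feasible in the definition of $G_r(\mathrm{OPT}_k+\epsilon)$. This proves Theorem 1.

## B APPENDIX: PROOF OF THEOREM 3

Identify $\mathcal Y$ with $\mathbb Z_q$. We give a randomized reduction from the problem in Theorem 2.

### B.1 CONSTANTS

Choose $\alpha'\in(\min\ell,\alpha)$ with $G_r(\alpha')\ge G_r(\alpha)-\epsilon/2$. Choose $\xi\in(0,1)$ with $\alpha'+4\xi\le\alpha$ and $6\xi\le\epsilon/2$.

Take $\mu$ within $\xi$ of the supremum that defines $G_r(\alpha')$. For each $u$ in its support, take a joint distribution on $\mathcal Y\times\mathcal A$ that attains $d_u((1-\xi)r)$. By convexity, this value is at most $d_u(r)+\xi$. Approximate $\mu$ and these joint distributions by rational ones. We obtain a list $P_1,\dots,P_{j_0}$, possibly with repetitions, with label marginals $u_j$ and mutual informations $I(P_j)$, such that
$$I(P_j)\le(1-\xi/2)r,\qquad\frac1{j_0}\sum_j\mathbb E_{P_j}\ell\le\alpha'+2\xi,\qquad\frac1{j_0}\sum_jd_{u_j}(0)\ge G_r(\alpha')-2\xi.\tag{5}$$

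Fix an integer $m\ge12/\xi$. Fix $\gamma\in(0,1/(2m)]$ with $2H(\gamma/2)<\ln2/(2m)$. Put
$$\beta=2\lambda/\gamma,\qquad\beta'=2m^2\beta,\qquad\delta=1/(m^3\beta'^2).$$
None of these constants depends on the input.

### B.2 STARS

Turn the input into a bipartite game. The left vertices are the constraints, whose answers are their satisfying assignments. The right vertices are the variables, whose answers are their values. An edge $e$ is satisfied when the projection $f_e$ of its left answer equals its right answer. The *value* of the game is the largest fraction of edges that can be satisfied. It is either 1 or at most $1-\epsilon_0/2$.

Rao (2011) proved that the $t$-fold repetition of a projection game of value at most $1-\zeta$ has value at most $(1-\zeta/2)^{c\zeta t}$, for an absolute constant $c>0$. So a constant number of repetitions gives a game of value either 1 or at most $\delta$. Its graph has size bounded in terms of $\kappa$, and each vertex has $N^{O(1)}$ answers. All vertices in its left side $U$ have the same degree.

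We use a multi-prover form of this game, in the manner of Feige (1998). To sample a *star*, take the right endpoint of a uniform edge, and then take $m$ independent uniform edges at that endpoint. Represent this distribution as the uniform distribution on a list of $J$ stars. By repeating the list, we make $J$ a multiple of $|U|$ and of the denominator of $\lambda$, and larger than any required constant. It is still bounded by a computable function of $\kappa$.

The $j$-th edge of star $c$ is called *slot* $(c,j)$. Its projection is $f_{c,j}$, and its *owner* is its left endpoint. Every left vertex owns $s=mJ/|U|$ slots. Set
$$k=(m+1)J,\qquad T=\lambda k.$$

Suppose each left vertex has a list of answers. A star is *broken* if two different slots of it project answers from their owners' lists to the same right answer.

**Claim 4.** *If the game has value at most $\delta$ and the lists have average size at most $\beta$, then at most $J/m$ stars are broken.*

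*Proof.* Call a list short if its size is at most $\beta'$. At most a fraction $m\beta/\beta'=1/(2m)$ of the stars have an owner whose list is not short.

Let $\tau$ be the probability, over a uniform star, that its first two slots have short lists whose projections intersect. Give each left vertex a uniform answer from its list. For each right vertex, choose a uniform incident edge and project a fresh uniform answer from the list at its other end. Use arbitrary answers for empty lists. This assignment satisfies an expected fraction at least $\tau/\beta'^2$ of the edges, so $\tau\le\beta'^2\delta$. All pairs of slots have the same distribution. The remaining broken stars therefore form a fraction at most $\binom m2\beta'^2\delta\le1/(2m)$. □

### B.3 AUXILIARY EXAMPLES

The *message* $Z=(Z_1,\dots,Z_J)$ is uniform, with blocks $Z_c\in\mathbb Z_q^{m-1}$. Put $Z_{c,m}=0$. For each star $c$ and each answer $o$ at its right vertex, draw an independent uniform *mask* $\omega_{c,o}\in\mathbb Z_q$. For each left vertex $i$ and each of its answers $\sigma$, define the *share*
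$$\theta_{i,\sigma}=\big(Z_{c,j}+\omega_{c,f_{c,j}(\sigma)}\big)_{(c,j)\text{ owned by }i}\in\mathbb Z_q^s.$$
We store the shares by coset coding (Ozarow and Wyner, 1984), using the following matrix.

**Claim 5.** *There is an $(s+s/m)\times(s/m)$ matrix $E$ over $\mathbb Z_q$ whose last $s/m$ rows form the identity, such that any $\lfloor\gamma s\rfloor$ coordinates of $EK$ are jointly uniform when $K$ is uniform.*

*Proof.* For each prime $p$ dividing $q$, start with the identity rows over $\mathbb F_p$. Add $s$ rows, each outside the span of every set of at most $\gamma s$ earlier rows. This is possible because the number of excluded vectors is at most $e^{2sH(\gamma/2)}p^{\gamma s}<p^{s/m}$. Combine these matrices by the Chinese remainder theorem and lift to $\mathbb Z_q$. Any $\lfloor\gamma s\rfloor$ rows are independent modulo every prime divisor of $q$, so they define a surjective linear map over $\mathbb Z_q$. □

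For each pair $(i,\sigma)$, create a *bundle* of $s+s/m$ *auxiliary examples*. Their labels are $(\theta_{i,\sigma},0)+EK_{i,\sigma}$, with independent uniform keys $K_{i,\sigma}$. The labels of a whole bundle determine its key and hence its share. All other labels in the pool will be independent of the masks and keys given $Z$.

**Claim 6.** *If the game has value 1, then $k$ queries determine $Z$. If it has value at most $\delta$, then the answers to any $T$ adaptive auxiliary queries can be simulated exactly by reading at most $J/m$ blocks of $Z$.*

*Proof.* In the first case, query the bundle of the correct answer at each left vertex. This takes $|U|(s+s/m)=k$ queries. All slots of a star then use the same mask. The last slot reveals that mask, and the others reveal $Z_c$.

In the second case, answer the first $\lfloor\gamma s\rfloor$ distinct queries to each bundle uniformly at random. By Claim 5, this is the correct distribution whatever the share is. At the next query, *open* the bundle: generate its share, and draw its key conditionally on the share and the earlier answers.

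Generate each entry $Z_{c,j}+\omega_{c,o}$ of an opened share as follows.

- If the mask has not appeared in an earlier generated entry, draw the entry uniformly.
- If the mask has appeared in the same slot, repeat that entry.
- Otherwise it has appeared in another slot of $c$. Read $Z_c$ and compute the entry from the earlier one.

This samples the masks correctly for every value of $Z$. On every run, at most $T/(\gamma s)\le\beta|U|$ bundles are opened. A block $Z_c$ is read only if the lists of opened answers break star $c$. Claim 4 completes the proof. □

### B.4 TARGET EXAMPLES

Take $n_0=j_0T^2$ *base examples*, and assign each $P_j$ to $T^2$ of them. Write $P_x$ for the distribution assigned to $x$, and $u_x$ and $\nu_x$ for its label and action marginals.

The reduction draws a *code*, which consists of independent actions $a_z(x)\sim\nu_x$ for every message $z$ and base example $x$. The code is then fixed as part of the prior. Given $Z$, the base labels are independent, with $h(x)\sim P_x(\cdot\mid a_Z(x))$. Call this the *real model*. In the *ideal model*, the base labels are independent of $Z$ and of each other, with distributions $u_x$.

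A *tester* is a randomized adaptive procedure that reads at most $T+1$ base labels and at most $J/m$ blocks of $Z$. The next claim is a version of soft covering (Wyner, 1975; Cuff, 2016) for such procedures.

**Claim 7.** *For large $J$, with probability at least $0.99$ over the code, both of the following hold.*

*(a) The prediction $a_Z$ has expected average loss at most $\alpha'+3\xi$ on the base examples.*

*(b) For every tester, its transcripts in the two models are within total variation distance $2\xi$.*

*Proof.* As a function of the code, the loss in (a) is an average of independent variables in $[0,1]$, one for each pair $(z,x)$. Its mean is at most $\alpha'+2\xi$, so (a) follows from Hoeffding's inequality.

For (b), it suffices to consider deterministic testers. A transcript specifies labels $\mathbf y$ on a set $S$ of base examples, and a set $W$ of messages consistent with the blocks read. We have
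$$|W|\ge q^{(m-1)(J-J/m)}\ge q^{(m-2)J}.$$
If the transcript is possible in the ideal model, the ratio of its real probability to its ideal probability is
$$\frac1{|W|}\sum_{z\in W}\Lambda(a_z),\qquad\text{where }\Lambda(a)=\prod_{x\in S}\frac{P_x(y_x\mid a(x))}{u_x(y_x)}.$$

Put $\Gamma=q^{(m-3)J}$. For fixed $(S,\mathbf y,W)$, the variables $\Lambda(a_z)\mathbf 1(\Lambda(a_z)\le\Gamma)$ are independent and lie in $[0,\Gamma]$. By Bayes' rule, their common mean is
$$\phi(S,\mathbf y)=\mathbb P[\Lambda(B)\le\Gamma],\qquad B(x)\sim P_x(\cdot\mid y_x)\text{ independently}.$$
By the Chernoff bound, their average is below $\phi(S,\mathbf y)-\xi$ with probability at most
$$\exp\big(-\xi^2|W|/(2\Gamma)\big)\le\exp(-\xi^2q^J/2).$$
There are at most $(q+1)^{n_0}(q^{m-1}+1)^J=e^{O(J^2)}$ triples $(S,\mathbf y,W)$. So with probability tending to 1, the ratio is at least $\phi(S,\mathbf y)-\xi$ for all of them. For such a code, every tester has total variation distance at most
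$$\xi+\mathbb E_{\rm ideal}[1-\phi(S,\mathbf y)].$$

To bound the expectation, draw independent pairs $(h(x),B(x))\sim P_x$, and show the tester only the labels and an independent message. The expectation equals $\mathbb P[\ln\Lambda(B)>\ln\Gamma]$. Each newly queried $x$ adds to $\ln\Lambda(B)$ a term with conditional mean $I(P_x)$ and conditional variance bounded by a constant. By Equation (5) and the choice of $m$, the means sum to at most
$$(1-\xi/2)r(T+1)\le(m-5)J\ln q+r\le(m-4)J\ln q$$
for large $J$. This is $J\ln q$ below $\ln\Gamma$. Chebyshev's inequality for the centered martingale bounds the probability by $O(T/J^2)=O(1/J)$, which is at most $\xi$ for large $J$. □

### B.5 COMPLETING THE REDUCTION

Replace each base example by the same number of copies, all sharing its label. Call the copies *target examples*. Make their number $n_1$ at least the number of messages, and at least $1/\xi$ times the number of auxiliary examples. The pool consists of the target and auxiliary examples. The construction takes time $f(\kappa)N^{O(1)}$ for a computable $f$.

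These priors are tractable. To find the probability of a partial labeling, average over the at most $n$ messages. Given the message, the base labels are independent, and the auxiliary labels impose a linear system modulo $q$ on the masks and keys. Its solutions can be counted in polynomial time using the Smith normal form.

Suppose the code satisfies Claim 7. If the game has value 1, a policy can read $Z$ with $k$ queries and predict $a_Z$ on the targets. Hence $\mathrm{OPT}_k\le\alpha'+3\xi+\xi\le\alpha$.

If the game has value at most $\delta$, take any $T$-query policy and its prediction $a$. Simulate its auxiliary queries by Claim 6, and then read the label of a uniform target $x^*$. This is a tester, and its risk on the targets is $\mathbb E\,\ell(h(x^*),a(x^*))$. In the ideal model, an unqueried base label still has distribution $u_x$. So by Equation (5), this risk is at least
$$G_r(\alpha')-2\xi-T/n_0\ge G_r(\alpha')-3\xi$$
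for large $J$. Passing to the real model costs at most $2\xi$, and including the auxiliary examples in the average costs at most $\xi$. Thus $\mathrm{OPT}_T\ge G_r(\alpha')-6\xi\ge G_r(\alpha)-\epsilon$.

A polynomial-time algorithm distinguishing the two cases would contradict Theorem 2. This proves Theorem 3.

## C APPENDIX: PROOFS FOR SECTION 5

*Proof of Proposition 1.* If the smaller probability of $u$ is $v$, then $d_u(0)=v$ and $d_u(r)=H^{-1}((H(v)-r)_+)$ (Cover and Thomas, 2006). So $d_u(r)\le\alpha$ exactly when $v\le g(\alpha)$. Since $g$ is nondecreasing, mixing over $u$ gives its least concave majorant.

For the upper estimate, take any $\alpha\le1/2$, and let $v=g(\alpha)$ and $\Delta=v-\alpha$. Then $\int_\alpha^vH'(z)\,dz\le r$.

- If $v\ge1/4$, then $H'(z)\ge4(v-z)$ gives $\Delta\le\sqrt{r/2}\le3v\sqrt r$.
- If $\sqrt r\le v<1/4$, then $H'(z)\ge1$ gives $\Delta\le r\le v\sqrt r$.
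- If $v<\sqrt r$, then $H'(z)\ge\frac14\ln(1/r)$ gives $\Delta\le4r/\ln(1/r)$.

As $v=\alpha+\Delta$ and $3\sqrt r\le1/2$, we get $\Delta\le6\alpha\sqrt r+8r/\ln(1/r)$. This bound is affine in $\alpha$, so it also holds for the concave majorant.

For the lower estimate, let $v_0=H^{-1}(r)=\Theta(r/\ln(1/r))$ and $d_*=H^{-1}(\ln2-r)$. Since $2z^2\le\ln2-H(1/2-z)\le4z^2$, we have $d_*\ge1/3$ and $1/2-d_*\ge\sqrt r/2$. Put mass $\alpha/d_*\in[2\alpha,3/4]$ on $v=1/2$ and the rest on $v=v_0$. This mixture is feasible in Equation (2), and it gives $G_r(\alpha)-\alpha\ge\alpha\sqrt r+v_0/4$. □

*Proof of Proposition 2.* (a) Take $k$ equally large groups. Each group shares one label, which is independently positive with probability $(1-\epsilon)/2$. Add $T$ examples with independent fair labels, which act as distractors as in Cuong et al. (2014, Theorem 4). For large groups, $\mathrm{OPT}_k\le\epsilon$. The first three criteria always prefer an unqueried distractor.

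Let $\Phi$ be the expected Hamming loss between two independent posterior labelings, and let $\Phi_x$ be its value after querying $x$. Here $\Phi_x$ does not depend on the observed label. By Propositions 1 and 2 of Cuong et al. (2014), the generalized criteria minimize $\Phi_x\sum_yp_{\mathcal D}[y;x]^2$ and $\Phi_x\max_yp_{\mathcal D}[y;x]^2$. For an unqueried distractor, these are at most $\Phi/2$ and $\Phi/4$. While no group has been queried, their values for a group member are at least
$$(1-1/k)(1+\epsilon^2)\,\Phi/2\qquad\text{and}\qquad(1-1/k)(1+\epsilon)^2\,\Phi/4,$$
which are larger. So all five criteria query only distractors, and their risk tends to $(1-\epsilon)/2$ as the groups grow.

(b) Take $k$ groups, each forming a $1/T$ fraction of the pool and sharing an independent fair label. Make all other labels deterministic. Each group is missed with probability $(1-1/T)^T$, and then it contributes $1/(2T)$ to the risk. □

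*Proof of Theorem 4.* Choose a rational $\rho\in(0,\epsilon/4]$ with $H(\rho)\le r/2$, and put $\xi=\rho\epsilon/40$. Use the construction of Appendix B with $j_0=1$, where $P_1$ is the distribution of $(Y,Y)$ and $Y$ is positive with probability $\rho$. Claims 4, 5, 6 and 7(b) use only the first condition in Equation (5), which holds here. For large $J$, with high probability all but a $\xi$ fraction of the codewords have at least $\rho n_0/2$ positive entries. Then $|h|\ge\rho n_1/2$ with probability at least $1-\xi$.

If the game has value 1, then $k$ queries determine all target labels, so at most $\xi n_1$ examples are mispredicted. The $F_1$ loss is the number of mistakes divided by $|h|+|a|$. Hence $\mathrm{OPT}_k\le\xi+2\xi/\rho\le\epsilon$.

Otherwise, take any $T$-query policy. Let $\bar a$ be the fraction of targets that it predicts to be positive, and let $x^*$ be a uniform target. Its expected $F_1$ score is at most
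$$\xi+\frac{4\xi}\rho+\mathbb E\,\frac{2\,a(x^*)h(x^*)}{\rho/2+\bar a}.$$
The variable inside the expectation lies in $[0,4/\rho]$ and is computed by a tester. In the ideal model, its mean is at most $2\rho+(4/\rho)T/n_0\le2\rho+4\xi/\rho$. By Claim 7(b), its real mean is larger by at most $8\xi/\rho$. So the expected score is at most $2\rho+17\xi/\rho\le\epsilon$, and $\mathrm{OPT}_T\ge1-\epsilon$. Theorem 2 now gives the result. □
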